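\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathbb{D}}

\begin{document}

\title[The price of decomposability]{The price of decomposability for estimators of weighted poverty indices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Haidara and Lo observed that the gap of decomposability of a poverty index tends to zero when the subgroups share one income law. For the usual Sen, Kakwani and Shorrocks statistics it is then $O_P(1/n)$. We determine what it costs to do better with any other symmetric estimator. Take two subgroups of equal size, and a segment of mixtures of two continuous income laws along which the index has a non-vanishing second derivative. An estimator can be $\sqrt n$-consistent and have gap $o_P(1/n)$ at only countably many points of the segment. An estimator with error $O_P((\log n)^b/\sqrt n)$ and gap $o_P(1/n)$ on a set of positive measure exists if and only if $b>3/2$. In that case the gap can even be exactly zero, with probability tending to one, at almost every point. For rates satisfying a doubling condition, the frontier is an integral test. The lower bounds assume neither smoothness nor moments of the estimator.
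\end{abstract}

\maketitle

\section{Introduction}

This paper asks how small the gap of decomposability of a poverty statistic can be made. Let a sample of $n$ households be divided into $K$ subgroups of sizes $n_1,\dots,n_K$. One rule $T$ is applied to the whole sample, giving $T_n$, and separately to each subgroup, giving $T_{n_i}(i)$. The gap is
\begin{equation}\label{gap}
gd_n(T)=T_n-\frac1n\sum_{i=1}^K n_iT_{n_i}(i).
\end{equation}
When it vanishes, figures computed independently in the regions add up to the national figure. Sample means have this property. The weighted indices of Sen \cite{sen}, Kakwani \cite{kak} and Shorrocks \cite{sho} do not.

Haidara and Lo \cite{hl} proved a central limit theorem for the gap of the General Poverty Index. They also stressed that decomposability has a statistical side: if the subgroups have a common income law, the gap tends to zero whatever the index. For the usual statistics it is then $O_P(1/n)$. But a population index has many estimators, and one may hope that a better chosen one has a smaller gap.

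For two subgroups of equal size, we show that a $\sqrt n$-consistent estimator can improve on the order $1/n$ only at exceptional laws. We also find how much accuracy must be given up to improve on it at almost every law. Write the error as $O_P(w(\log_2n)/\sqrt n)$, with $w$ nondecreasing and doubling. Along a segment of continuous laws on which the index is curved, a gap $o_P(1/n)$ is attainable almost everywhere exactly when
\begin{equation}\label{test}
I(w)=\int_1^\infty\frac{\sqrt x}{w(x)}\,dx<\infty .
\end{equation}

The closest earlier results that we know concern a given estimator. The Shorrocks gap is a Gini covariance, whose order $1/n$ under homogeneity is known \cite{dang}. Rosenblatt and Nadler \cite{rn} compute the second order loss from averaging M-estimators over subsamples. Liu and Ihler \cite{li} bound from below, by a curvature, the loss from recombining local maximum likelihood estimators. Hartigan \cite{har} relates a general statistic to its subsample values, but at the scale $n^{-1/2}$. The recent study \cite{kom} treats exact decomposability in a fixed population. To our knowledge, the bound for arbitrary estimators and the test \eqref{test} are new.

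Several tools are borrowed. The comparison of neighbouring laws comes from the theory of superefficiency of Le Cam \cite{lecam} and, for countable exceptional sets, Vovk \cite{vovk}. Our construction uses the single-term debiasing device of Rhee and Glynn \cite{rg}. Lemma \ref{stab} says that a nearly additive function of independent variables is near an additive one, with a constant free of the dimension. Such statements are known in $L^2$ \cite{es}, in the uniform norm for set functions \cite{kr}, and for Boolean functions \cite{ddgks,dg}. We need, and prove, a version in probability, which allows small errors everywhere together with arbitrary errors on a rare event.

Section \ref{s2} recalls the indices and Section \ref{s3} describes the sampling schemes. The results are stated in Section \ref{s4}, applied in Section \ref{s5} and proved in Section \ref{s6}. Section \ref{s7} concludes, and a routine computation is left to Section \ref{s8}.

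\section{A reminder on the weighted measures}\label{s2}

Let $Y\ge0$ be an income with distribution function $G$, and let $Z>0$ be the poverty line, with $G(Z)>0$. Let $Y_{1,n}\le\dots\le Y_{n,n}$ be the ordered sample and $Q$ the number of incomes not exceeding $Z$. The Shorrocks statistic and the Kakwani statistic of parameter $k\ge1$ are
\[
\frac1{n^2}\sum_{j=1}^{Q}(2n-2j+1)\frac{Z-Y_{j,n}}Z,\qquad
\frac{Q}{n\sum_{j=1}^Qj^k}\sum_{j=1}^{Q}(Q-j+1)^k\frac{Z-Y_{j,n}}Z,
\]
both being $0$ if $Q=0$. Sen's statistic is the case $k=1$. We write $J_n$ for any of them. It takes values in $[0,1]$ and estimates
\begin{equation}\label{index}
J(G)=\frac1Z\int_0^Z\Phi(G(Z),G(y))\,dy,
\end{equation}
where $\Phi(x,u)=2u-u^2$ for Shorrocks and $\Phi(x,u)=x-(x-u)^{k+1}/x^k$ for Kakwani. Formula \eqref{index} follows from the usual quantile form by Fubini's theorem.

\section{Statistical decomposability at the scale $1/n$}\label{s3}

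Each household has a record $X$ in a measurable space $\mathcal X$. The record may be the income alone or may contain more. A \emph{statistic} is any sequence $T=(T_n)$ of symmetric measurable functions $T_n:\mathcal X^n\to\mathbb R$.

The population is homogeneous throughout: $X_1,X_2,\dots$ are independent with a common law $P$. The number $K$ is fixed. In the \emph{fixed scheme}, the division of $\{1,\dots,n\}$ into subgroups is not random, and $\min_in_i\to\infty$. In the \emph{multinomial scheme} of \cite{hl}, each household falls in subgroup $i$ with probability $p_i>0$, independently of everything else. Conditioning on the labels turns the second scheme into the first.

\begin{proposition}\label{plug}
If $G(Z)>0$, the statistics of Section \ref{s2} satisfy $J_n-J(G)=O_P(n^{-1/2})$ and, in both schemes, $gd_n(J)=O_P(1/n)$.
\end{proposition}

We give a name to a weak form of improvement on this. Put $\D=\{2,4,8,\dots\}$. For $n\in\D$, let $\Delta_n$ be $n$ times the gap for two halves:
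\[
\Delta_n=nT_n(X_1,\dots,X_n)-\tfrac n2T_{n/2}(X_1,\dots,X_{n/2})-\tfrac n2T_{n/2}(X_{n/2+1},\dots,X_n).
\]
We call $T$ \emph{super-decomposable at $P$} if $\Delta_n\to0$ in probability along $\D$. Convergence in probability will be measured by
\[
\|V\|_0=(\E\varrho(V))^{1/2},\qquad \varrho(v)=1-e^{-v^2}.
\]
We write $S_nf=\sum_{j\le n}f(X_j)$ and $Pf=\int f\,dP$.

\section{The results}\label{s4}

The following hypotheses will be used.
\begin{itemize}
\item[(HL)] $P_\theta=(1-\theta)P_0+\theta P_1$ for $0<\theta<1$, where $P_0,P_1$ are laws on $\mathcal X$. The quantity to be estimated is $\varphi(\theta)$, where $\varphi\in C^2(0,1)$ and $\varphi''$ does not vanish.
\item[(HW)] $r_n=w(\log_2n)/\sqrt n$, where $w:[0,\infty)\to[1,\infty)$ is nondecreasing and $\sup_xw(2x)/w(x)<\infty$.
\item[(HU)] $\mathcal P$ is a family of laws on $\mathcal X$, and there is a measurable $U:\mathcal X\to[0,1]$ such that $U(X)$ is uniform under every $P\in\mathcal P$.
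\end{itemize}

In \cite{hl}, the behaviour of the gap is deduced from an asymptotic representation of the statistic. Our first theorem goes the other way.

\begin{theorem}\label{rep}
There is an absolute constant $C$ with the following property. Let $T$ be a statistic and $P$ a law. Suppose that $\|\Delta_n\|_0\le\varepsilon_n$ for $n\in\D$, where $\varepsilon_n>0$ is nonincreasing and tends to $0$. Then there is a measurable $\psi:\mathcal X\to\mathbb R$ such that
\[
\|nT_n-S_n\psi\|_0\le C\varepsilon_n\qquad(n\in\D).
\]
In particular, $T$ is super-decomposable at $P$ if and only if $T_n=n^{-1}S_n\psi+o_P(1/n)$ along $\D$ for some $\psi$.
\end{theorem}

Our main result is the following lower bound.

\begin{theorem}\label{low}
Assume (HL), and let $T$ be any statistic. Let $\mathcal S$ be the set of $\theta$ such that, under $P_\theta$, $T$ is super-decomposable and $T_n\to\varphi(\theta)$ in probability. With all limits taken along $\D$:
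\begin{itemize}
\item[(i)] $\mathcal S$ is meagre.
\item[(ii)] The set of $\theta\in\mathcal S$ at which $T_n-\varphi(\theta)=O_P(n^{-1/2})$ is at most countable.
\item[(iii)] If (HW) holds and $I(w)=\infty$, the set of $\theta\in\mathcal S$ at which $T_n-\varphi(\theta)=O_P(r_n)$ has Lebesgue measure zero.
\end{itemize}
The same conclusions hold, with limits along all integers, if super-decomposability is replaced by $gd_n(T)=o_P(1/n)$ in the multinomial scheme with $K=2$ and $p_1=p_2=1/2$.
\end{theorem}

The condition in (iii) cannot be weakened.

\begin{theorem}\label{up}
Assume (HW), (HU) and $I(w)<\infty$. Let $(J_n)$ be a statistic with values in $[0,1]$ such that $J_n-J(P)=O_P(n^{-1/2})$ for each $P\in\mathcal P$. There are a statistic $T$, and a Lebesgue null set $\mathcal N\subset[0,1]$ depending only on $w$, such that:
\begin{itemize}
\item[(i)] $|T_n-J_n|\le r_n$ for every sample;
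\item[(ii)] if $P\in\mathcal P$ and $J(P)\notin\mathcal N$, then $\PP(gd_n(T)=0)\to1$, for every $K$ and in both schemes.
\end{itemize}
\end{theorem}

\begin{remark}
The exponent $3/2$ can be read from the construction. A few households report the $l$th binary digit of $J_n$. The subgroups agree on that digit if $J(P)$ keeps a relative distance $\gamma_l$ from the points where it changes. For almost every value to do so eventually, we take $\sum\gamma_l<\infty$. The digit then costs a variance $\gamma_l^{-2}$, roughly $l^2$, and there are about $\log n$ digits.
\end{remark}

\section{Examples and applications}\label{s5}

Let $G_\theta=(1-\theta)G_0+\theta G_1$, with $G_0(Z),G_1(Z)>0$, and put $\varphi(\theta)=J(G_\theta)$.

\subsection{Shorrocks case}
Here
\[
\varphi''(\theta)=-\frac2Z\int_0^Z(G_1(y)-G_0(y))^2dy,
\]
so (HL) holds unless $G_0=G_1$ on $[0,Z)$.

\subsection{Sen and Kakwani cases}
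Differentiating \eqref{index} twice gives
\begin{multline*}
\varphi''(\theta)=-\frac{k(k+1)}{Z\,G_\theta(Z)^{k+2}}\int_0^Z(G_\theta(Z)-G_\theta(y))^{k-1}\\
\times\big(G_0(y)G_1(Z)-G_1(y)G_0(Z)\big)^2dy .
\end{multline*}
The squared factor vanishes wherever $G_\theta(y)=G_\theta(Z)$. So (HL) holds unless the income of the poor has the same conditional law under $G_0$ and $G_1$.

\begin{corollary}\label{cor}
Let $J$ be an index of Section \ref{s2}. Let $G_0,G_1$ be continuous, and assume (HL) and (HW). The following are equivalent for statistics based on the incomes alone.
\begin{itemize}
\item[(a)] Some statistic has error $O_P(r_n)$ and is super-decomposable on a set of $\theta$ of positive measure.
\item[(b)] Some statistic has error $O_P(r_n)$ for every $\theta$, and satisfies $\PP(gd_n=0)\to1$ for almost every $\theta$, for every $K$ and in both schemes.
\item[(c)] $I(w)<\infty$.
\end{itemize}
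\end{corollary}

\begin{proof}
Clearly (b) implies (a), and (a) implies (c) by Theorem \ref{low}. Assume (c). By Lyapunov's convexity theorem, every Borel set can be cut into two parts having equal mass under $G_0$ and equal mass under $G_1$. Repeated halving defines the binary digits of a function $U(Y)$ that is uniform under every $G_\theta$; this way of removing randomization goes back to \cite{dww}. Hence Theorem \ref{up} applies, by Proposition \ref{plug}. Since $\varphi'$ has at most one zero, $\varphi^{-1}(\mathcal N)$ is a null set.
\end{proof}

Thus the error $(\log n)^b/\sqrt n$ is feasible exactly when $b>3/2$. The error $(\log n)^{3/2}(\log\log n)^c/\sqrt n$ is feasible exactly when $c>1$.

\subsection{Other situations}
If each household carries a permanent uniform random number, (HU) holds with no restriction on the income law. One statistic then serves every $G$ with $G(Z)>0$ and $J(G)\notin\mathcal N$. Theorem \ref{low} covers such records too, and its part (i) shows that some exceptional set is unavoidable.

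If $\mathcal X$ is finite, as for bracketed incomes, the function $\psi$ of Theorem \ref{rep} is bounded. Then $T$ is automatically $\sqrt n$-consistent on $\mathcal S$ along $\D$. So $\mathcal S$ is at most countable, however much accuracy one is ready to give up.

Finally, the set in Theorem \ref{low}(ii) need not be empty. Following Hodges, replace $J_n$ by a constant $x_0$ whenever $|J_n-x_0|\le n^{-1/4}$. The result is $\sqrt n$-consistent at each law, and super-decomposable where $J(G)=x_0$.

\section{Proofs}\label{s6}

We have $\frac12\min(1,v^2)\le\varrho(v)\le\min(1,v^2)$. Let $\mathbf e(v)\in L^2(\mathbb R)$ be the unit vector proportional to $t\mapsto e^{-2(t-v)^2}$. Then
\[
\langle\mathbf e(v),\mathbf e(v')\rangle=e^{-(v-v')^2},\qquad|\mathbf e(v)-\mathbf e(v')|^2=2\varrho(v-v').
\]
Hence $\varrho^{1/2}$ is subadditive and $\|\cdot\|_0$ satisfies the triangle inequality. Also $\|V\|_0\le\|V\|_2$ and $\|V\|_0^2\le\PP(V\ne0)$.

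Call $f$ \emph{$(\varepsilon,n)$-small} under $P$ if it coincides with a function $g$ outside a set $B$, where
\[
P(B)\le\varepsilon^2/n,\qquad\|g\|_{L^2(P)}\le\varepsilon/\sqrt n,\qquad|Pg|\le\varepsilon/n .
\]
This implies $\|S_nf\|_0\le3\varepsilon$. Lemma \ref{sums}(c) gives the converse, up to a constant, for small $\varepsilon$. Lemmas \ref{sums} and \ref{stab} are stated and proved at the end of the section.

\subsection{Proof of Theorem \ref{rep}}
Put $F_n=nT_n$. Since $\|\cdot\|_0\le1$, we need only treat those $n\in\D$ for which $\varepsilon_n$ is below a small absolute constant.

By symmetry, for every division of the sample into halves, $F_n$ is within $\varepsilon_n$ of a sum of two functions, one of each half. In the notation of Lemma \ref{stab}, this gives $\|\Box F_n\|_0\le4\varepsilon_n$. That lemma provides $f_1,\dots,f_n$ with
\[
\Big\|F_n-\sum_jf_j(X_j)\Big\|_0\le C\varepsilon_n .
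\]
By symmetry again, $\|\sum_j(f_j-f_{j+s})(X_j)\|_0\le C\varepsilon_n$ for each shift $s$ modulo $n$. Apply Lemma \ref{sums}(a) and average over $s$. We get $n^{-1}\sum_{j,l}\sigma(f_j-f_l)^2\le C\varepsilon_n^2$, so $\sum_j\sigma(f_j-f_l)^2\le C\varepsilon_n^2$ for some $l$. By Lemma \ref{sums}(b), $\sum_j(f_j-f_l)(X_j)$ is within $C\varepsilon_n$ of a constant $c$. With $\psi_n=f_l+c/n$,
\begin{equation}\label{level}
\|F_n-S_n\psi_n\|_0\le C\varepsilon_n .
\end{equation}

Use \eqref{level} for a sample of size $2n$ and for its two halves. Together with the bound on $\Delta_{2n}$, it gives $\|S_{2n}(\psi_{2n}-\psi_n)\|_0\le C\varepsilon_n$. By Lemma \ref{sums}(c), $\psi_{2n}-\psi_n$ is $(C\varepsilon_n,2n)$-small. The three bounds that define smallness decrease geometrically along $\D$. By the Borel--Cantelli lemma and the summability of the $L^2$ norms, $\psi_n$ converges almost everywhere to a finite $\psi$. Summing the bounds shows that $\psi-\psi_n$ is $(C\varepsilon_n,n)$-small. Hence $\|S_n(\psi-\psi_n)\|_0\le C\varepsilon_n$, and \eqref{level} gives the inequality. The last assertion follows because a sample mean has zero gap. \qed

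\subsection{Proof of Theorem \ref{low}}
It suffices to consider $\theta$ in a compact interval $\Theta\subset(0,1)$. Choose $\kappa>0$ such that $\Theta\subset[\kappa,1-\kappa]$ and $\kappa\le|\varphi''|\le1/\kappa$ on $\Theta$. With $\lambda=(P_0+P_1)/2$ and $\nu=P_1-P_0$,
\[
2\kappa\lambda\le P_\theta\le2\lambda,\qquad|\nu|\le2\lambda .
\]
Constants $C$ may now depend on $\kappa$ and $w$. For $\theta\in\mathcal S\cap\Theta$, let $\psi_\theta$ be given by Theorem \ref{rep} with
\[
\varepsilon_n(\theta)=1/n+\sup\{\|\Delta_m\|_{0,\theta}:m\in\D,\ m\ge n\},
\]
where the second subscript indicates the law.

\medskip\noindent\emph{Step 1: neighbouring laws.}
Given $0<\eta\le1$ and $N\in\D$, put
\[
E(\eta,N)=\{\theta\in\mathcal S\cap\Theta:\varepsilon_N(\theta)\le\varepsilon\},
\]
where $\varepsilon=\varepsilon(\eta,\kappa)>0$ is chosen below. As $N$ varies, these sets cover $\mathcal S\cap\Theta$.

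Let $\theta,\theta'\in E(\eta,N)$ with $0<h=\theta'-\theta\le N^{-1/2}$. Take $n\in\D$ with $h^{-2}\le n<2h^{-2}$. The second moment of $dP_\theta^n/dP_{\theta'}^n$ under $P_{\theta'}^n$ is at most $(1+h^2/\kappa^2)^n\le C$. By the Cauchy--Schwarz inequality,
\[
\|nT_n-S_n\psi_{\theta'}\|_{0,\theta}^2\le C\|nT_n-S_n\psi_{\theta'}\|_{0,\theta'}\le C\varepsilon .
\]
So $\|S_n(\psi_{\theta'}-\psi_\theta)\|_{0,\theta}\le C\sqrt\varepsilon$. For $\varepsilon$ small enough, Lemma \ref{sums}(c) shows that $\psi_{\theta'}-\psi_\theta=g$ outside a set $B$, with
\[
\lambda(B)\le\eta^2h^2,\qquad\|g\|_{L^2(\lambda)}\le\eta h,\qquad|P_\theta g|\le\eta h^2 .
\]

Now take a chain $\theta=t_0<\dots<t_m=\theta'$ in $E(\eta,N)$, with steps $h_i=t_i-t_{i-1}$ and length $\ell=\theta'-\theta\le N^{-1/2}$. Add the functions $g$ of the steps, take the union of the sets $B$, and use $|P_{\theta'}-P_{t_{i-1}}|\le2\ell\lambda$. We find that $\psi_{\theta'}-\psi_\theta=g$ outside a set $B$, where now
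\begin{equation}\label{chain}
\lambda(B)\le\eta^2\sum_ih_i^2,\qquad\|g\|_{L^2(\lambda)}\le\eta\ell,\qquad|P_{\theta'}g|\le3\eta\ell^2 .
\end{equation}

\medskip\noindent\emph{Step 2: proof of (i).}
Take $\eta=\kappa/50$. We show that $E=E(\eta,N)$ is nowhere dense. Otherwise $E$ is dense in some $[\theta,\theta+\ell]$ with $\theta\in E$ and $0<\ell\le N^{-1/2}$.

Let $\theta'\in E$ lie in this interval, and apply \eqref{chain} to chains whose mesh tends to zero. The functions $g$ are bounded in $L^2(\lambda)$ and converge in measure to $\psi_{\theta'}-\psi_\theta$, hence also in $L^1(\lambda)$. So this difference is integrable, and $|P_{\theta'}(\psi_{\theta'}-\psi_\theta)|\le3\eta\ell^2$.

Under $P_{\theta'}$, the mean $n^{-1}S_n\psi_{\theta'}$ tends in probability to $\varphi(\theta')$. Therefore $n^{-1}S_n\psi_\theta$ tends in probability to $\varphi(\theta')-P_{\theta'}(\psi_{\theta'}-\psi_\theta)$. By the degenerate convergence criterion \cite{gk}, a constant limit in probability of sample means is the limit of the truncated expectations, here $P_{\theta'}(\psi_\theta1_{\{|\psi_\theta|\le n\}})$. These are affine in $\theta'$. By density, $\varphi$ is within $3\eta\ell^2$ of an affine function on $[\theta,\theta+\ell]$. Its second difference with step $\ell/2$ then gives $\kappa\ell^2/4\le12\eta\ell^2$, which is false.

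\medskip\noindent\emph{Step 3: the tails of $\psi_\theta$.}
Let $\mathcal S_w$ be the set of $\theta\in\mathcal S\cap\Theta$ at which the error is $O_P(r_n)$. Part (ii) corresponds to $w\equiv1$. For $\theta\in\mathcal S_w$, let $q_\theta$ be the decreasing rearrangement of $|\psi_\theta|$ under $\lambda$, and put $m_\theta(u)=\int_0^uq_\theta$. Thus $\int_B|\psi_\theta|\,d\lambda\le m_\theta(\lambda(B))$.

The variables $S_n(\psi_\theta-\varphi(\theta))/(w(k)\sqrt n)$, $n=2^k$, form a tight sequence. Multiply them by a small constant and apply Lemma \ref{sums}(c). Outside a set of $\lambda$-measure at most $2^{-k}$, the function $\psi_\theta$ coincides with one of $L^2(\lambda)$ norm at most $Lw(k)$, where $L$ depends on $\theta$ but not on $k$. Hence
\begin{equation}\label{tail}
\int_{2^{-k}}^1q_\theta^2\le L^2w(k)^2\qquad(k\ge1).
\end{equation}
Put $a_i(\theta)=2^im_\theta(4^{-i})$ and $b_l=(\int_{4^{-l-1}}^{4^{-l}}q_\theta^2)^{1/2}$. By Cauchy--Schwarz, $a_i\le\sum_{d\ge0}2^{-d}b_{i+d}$. By (HW), $w(tx)\le Ct^Cw(x)$ for $t\ge1$. So Minkowski's inequality gives
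\begin{equation}\label{hardy}
\Big(\sum_{i=0}^{2k}a_i(\theta)^2\Big)^{1/2}\le L\sum_{d\ge0}2^{-d}w(4k+2d+2)\le C_1Lw(k).
\end{equation}
In particular $\psi_\theta$ is integrable, and the law of large numbers gives $P_\theta\psi_\theta=\varphi(\theta)$.

\medskip\noindent\emph{Step 4: the main inequality, and proof of (ii).}
Put $s(\theta)=\int\psi_\theta\,d\nu$. Consider a chain as in \eqref{chain} with endpoints in $\mathcal S_w$, and set
\[
u=\eta^2\sum_ih_i^2\le\eta^2\ell^2,\qquad M=m_\theta(u)+m_{\theta'}(u).
\]
Integrating over $B$ gives $\|\psi_{\theta'}-\psi_\theta-g\|_{L^1(\lambda)}\le M+\eta^2\ell^2$. We have $P_{\theta'}\psi_\theta=\varphi(\theta)+\ell s(\theta)$. Integrating $\psi_{\theta'}-\psi_\theta$ against $P_{\theta'}$ and against $\nu$ therefore yields
\begin{align}
|\varphi(\theta')-\varphi(\theta)-\ell s(\theta)|&\le2M+5\eta\ell^2,\label{one}\\
|s(\theta')-s(\theta)|&\le2M+4\eta\ell.\label{two}
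\end{align}

Call $E\subset\mathcal S_w$ a \emph{piece} if there are an integer $L\ge1/\kappa$ and $N\in\D$ such that, with $\eta=1/(16L^2)$:
\begin{itemize}
\item $E\subset E(\eta,N)$, and $E$ has diameter at most $\min(N^{-1/2},1/(4L^2))$;
\item \eqref{tail} holds on $E$ with this $L$;
\item either $s=\varphi'$ on $E$, or $|s-\varphi'|\ge1/L$ on $E$.
\end{itemize}
Countably many pieces cover $\mathcal S_w$. For every chain in a piece,
\begin{equation}\label{key}
m_\theta(u)+m_{\theta'}(u)\ge\frac{\ell}{4L}.
\end{equation}
Indeed, if $s=\varphi'$ on $E$, the left side of \eqref{two} is at least $\ell/L$, and $4\eta\le1/(2L)$. In the other case, the left side of \eqref{one} is at least $\ell/L-L\ell^2/2$, and $(5\eta+L/2)\ell\le1/(2L)$.

If $w\equiv1$, then \eqref{tail} gives $m_\theta(u)\le L\sqrt u\le\ell/(16L)$, and the same at $\theta'$. This contradicts \eqref{key}. So a piece has at most one point, which proves (ii).

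\medskip\noindent\emph{Step 5: proof of (iii).}
Let $E$ be a piece and $\overline E$ its closure. We show that the Lebesgue measure $|\overline E|$ is zero. Below, $H$ ranges over the bounded components of $\mathbb R\setminus\overline E$. For $\theta<\theta'$ in $E$, put
\[
D(\theta,\theta')=\sum_{H\subset[\theta,\theta']}|H|^2 .
\]
Take a chain in $E$ from $\theta$ to $\theta'$ that is $\delta$-dense in $\overline E\cap[\theta,\theta']$. Each step either has $h_i\le2\delta$ or contains a component of length at least $h_i-2\delta$. Hence $\sum h_i^2\le D(\theta,\theta')+4\delta\ell$. Letting $\delta\to0$ in \eqref{key}, and using $\eta\le1$, we obtain
\begin{equation}\label{holes}
m_\theta(D(\theta,\theta'))+m_{\theta'}(D(\theta,\theta'))\ge\frac{\theta'-\theta}{4L}.
\end{equation}

Let $k\in\D$ and $A_k=2C_1Lw(k)/\sqrt k$. For $k<i\le2k$, put
\[
E_i=\{\theta\in E:a_i(\theta)\le A_k\},\qquad\ell_i=9LA_k2^{-i}.
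\]
By \eqref{hardy}, each point of $E$ lies in at least $k/2$ of these $k$ sets. Since they are finite in number, each point of $\overline E$ lies in at least $k/2$ of their closures. Thus
\begin{equation}\label{cover}
\sum_{k<i\le2k}|\overline E_i|\ge\frac k2|\overline E|.
\end{equation}

If $\theta,\theta'\in E_i$ and $\theta'-\theta\ge\ell_i$, then $D(\theta,\theta')>4^{-i}$. Otherwise the left side of \eqref{holes} would be at most $2A_k2^{-i}<\ell_i/(4L)$. For such a pair, therefore,
\[
\sum_{H\subset[\theta,\theta']}\min(1,4^i|H|^2)\ge1 .
\]
A maximal $\ell_i$-separated subset of $E_i$ has at least $|\overline E_i|/(2\ell_i)$ points. Sum the last inequality over its consecutive pairs and multiply by $2^{-i}$:
\[
\sum_H\min(2^{-i},2^i|H|^2)\ge\frac{|\overline E_i|}{18LA_k}-2^{-i}.
\]
For each $H$ we have $\sum_{i\in\mathbb Z}\min(2^{-i},2^i|H|^2)\le4|H|$, and $\sum_H|H|\le1$. Summing over $k<i\le2k$ and $k\in\D$, and using \eqref{cover}, we get
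\[
\frac{|\overline E|}{72C_1L^2}\sum_{k\in\D}\frac{k^{3/2}}{w(k)}\le5 .
\]
By (HW), the series diverges exactly when $I(w)=\infty$. In that case $|\overline E|=0$, which proves (iii).

\medskip\noindent\emph{Step 6: the multinomial scheme.}
Add a blank record $*$ to $\mathcal X$. The laws $\widetilde P_\theta=(P_\theta+\delta_*)/2$ again satisfy (HL). If $m$ of the $n$ records are not blank, put $\widetilde T_n=2mT_m/n$, where $T_m$ is computed from those records and $T_0=0$. Since $2m/n=1+O_P(n^{-1/2})$, the statistic $\widetilde T$ inherits the consistency and the rates of $T$.

Suppose that $gd_n(T)=o_P(1/n)$ under $P_\theta$ in the multinomial scheme with $p_1=p_2=1/2$. Let $m_1,m_2$ be the numbers of non-blank records in the two halves. The variable $\Delta_n$ of $\widetilde T$ is
\[
2\big(mT_m-m_1T_{m_1}(1)-m_2T_{m_2}(2)\big).
\]
If $m_1,m_2$ were independent Poisson variables of mean $n/4$, this would tend to zero in probability, by conditioning on their sum. They are in fact independent binomial $(n/2,1/2)$ variables. The ratio of the binomial to the Poisson probability at $j$ is
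\[
\PP(\mathrm{Poi}(n/4)=n/2-j)\big/\PP(\mathrm{Poi}(n/2)=n/2),
\]
which is bounded by Stirling's formula. So $\widetilde T$ is super-decomposable at $\widetilde P_\theta$, and (i)--(iii) apply to it. \qed

\subsection{Proof of Theorem \ref{up}}
We first construct a nonincreasing sequence $\gamma_l\in(0,1]$ such that
\begin{equation}\label{gam}
\sum_{l\ge1}\gamma_l<\infty,\qquad\sum_{l\le k}\gamma_l^{-2}=o(w(k)^2).
\end{equation}
The numbers $\alpha_s=2^{3s/2}/w(2^s)$, $s\ge0$, are summable. Choose $\beta_s>0$ with $\sum\beta_s\le1$ and $\alpha_s/\beta_s\to0$. Put $y_t=\sum_s2^{-|s-t|}\beta_s$, and $\gamma_l=2^{-t}y_t$ for $2^t\le l<2^{t+1}$. Then $y_{t+1}\le2y_t$, so $\gamma_l$ is nonincreasing, and $\sum\gamma_l=\sum y_t\le3$. For $2^s\le k<2^{s+1}$,
\[
\sum_{l\le k}\gamma_l^{-2}\le\sum_{t\le s}\frac{8^t4^{s-t}}{\beta_s^2}\le2(\alpha_s/\beta_s)^2w(2^s)^2 .
\]
This proves \eqref{gam}.

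Take disjoint intervals $B_l\subset[0,1]$ of lengths $\pi_l=4^{-l}\gamma_l^2$. For $x\in[0,1]$, let $c_l(x)$ be its $l$th binary digit, with terminating expansions for dyadic $x<1$. Define
\[
\psi_x(X)=\sum_{l\ge1}\frac{2^{-l}c_l(x)}{\pi_l}\,1_{\{U(X)\in B_l\}}.
\]
By (HU), $P\psi_x=x$ for every $P\in\mathcal P$. Put
\[
T_n^*=\frac1n\sum_{j=1}^n\psi_{J_n}(X_j),\qquad
T_n=\begin{cases}T_n^*&\text{if }|T_n^*-J_n|\le r_n,\\J_n&\text{otherwise.}\end{cases}
\]
This is a symmetric statistic, and it satisfies (i).

Let $d_l(x)$ be the distance from $x$ to $2^{-l}\mathbb Z$. Let $\mathcal N$ be the set of $x$ for which $d_l(x)/\sqrt{\pi_l}$ does not tend to infinity. It contains the dyadic numbers. For each $L$, the set $\{d_l\le L\sqrt{\pi_l}\}$ has measure at most $2L\gamma_l$. So $\mathcal N$ is null, by the Borel--Cantelli lemma.

Suppose that $x=J(P)\notin\mathcal N$. Fix $L$, and let $l_n$ be the least $l$ with $d_l(x)\le L/\sqrt n$. Then $l_n\to\infty$. If $|J_n-x|\le L/\sqrt n$, the digits of $J_n$ and $x$ agree for $l<l_n$. The probability that some $U(X_j)$, $j\le n$, lies in $\bigcup_{l\ge l_n}B_l$ is at most
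\[
2n\pi_{l_n}\le2L^2\pi_{l_n}/d_{l_n}(x)^2\longrightarrow0 .
\]
Since $L$ is arbitrary, $\PP(T_n^*=n^{-1}S_n\psi_x)\to1$.

Now let $k=\lfloor\log_2n\rfloor$, and let $\psi_x'$ consist of the terms $l\le k$ of $\psi_x$. Then $S_n\psi_x=S_n\psi'_x$ outside an event of probability at most $n4^{-k}$, which tends to zero. Moreover $|P\psi'_x-x|\le2/n$, and $P(\psi_x')^2\le\sum_{l\le k}\gamma_l^{-2}$. By Chebyshev's inequality and \eqref{gam}, $T_n^*-x=o_P(r_n)$. Since $w\to\infty$, also $J_n-x=o_P(r_n)$. Therefore
\[
\PP\big(T_n=n^{-1}S_n\psi_x\big)\longrightarrow1 .
\]
This holds for the whole sample and for each subgroup, with the same function $\psi_x$. On the intersection of these $K+1$ events, the gap \eqref{gap} is zero. \qed

\subsection{The two lemmas}
The constants below are absolute. For a function $f$ on $\mathcal X$, put $\sigma(f)=\|f(X_1)-f(X_2)\|_0$.

\begin{lemma}\label{sums}
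There are $\varepsilon_0>0$ and $C$ such that:
\begin{itemize}
\item[(a)] If $\|\sum_jf_j(X_j)\|_0\le\varepsilon\le\varepsilon_0$, then $\sum_j\sigma(f_j)^2\le C\varepsilon^2$.
\item[(b)] For any $f_1,\dots,f_n$, there is a constant $c$ with $\|\sum_jf_j(X_j)-c\|_0\le3(\sum_j\sigma(f_j)^2)^{1/2}$.
\item[(c)] If $\|S_nf\|_0\le\varepsilon\le\varepsilon_0$, then $f$ is $(C\varepsilon,n)$-small.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $\chi_j$ be the characteristic function of $f_j(X_j)$, and let $V$ be the sum. For $0\le t\le1$,
\[
1-\prod_j|\chi_j(t)|^2\le2\E(1-\cos tV)\le8\varepsilon^2 .
\]
If $\varepsilon\le1/4$, taking logarithms gives $\sum_j(1-|\chi_j(t)|^2)\le16\varepsilon^2$. Integrate in $t$, and use $\varrho(v)\le C\int_0^1(1-\cos tv)\,dt$.

(b) By Fubini's theorem, there are numbers $z_j$ with $\|f_j(X_j)-z_j\|_0\le\sigma(f_j)$. Put $g_j=f_j$ where $|f_j-z_j|\le1$, and $g_j=z_j$ elsewhere. Then
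\begin{equation}\label{trunc}
P(f_j\ne g_j)+\operatorname{Var}g_j(X_j)\le2\sigma(f_j)^2 .
\end{equation}
The claim follows with $c=\sum_jPg_j$.

(c) By (a), $\sigma(f)^2\le C\varepsilon^2/n$. Take $g$ as in \eqref{trunc}. The proof of (b) and the triangle inequality give $\varrho(nPg)^{1/2}\le C\varepsilon$. If $\varepsilon_0$ is small, this forces $|Pg|\le C\varepsilon/n$. The other two bounds follow from \eqref{trunc}.
\end{proof}

Let $n$ be even, and let $X^0,X^1,X^2$ be independent samples of size $n$. Let $A$ be a uniformly chosen subset of $\{1,\dots,n\}$ of size $n/2$, independent of them. For a function $F$ on $\mathcal X^n$, let $F_{ab}$ be its value at the point that agrees with $X^a$ on $A$ and with $X^b$ off $A$. Put
\[
\Box F=F_{00}-F_{10}-F_{01}+F_{11}.
\]
This four-point difference, used for Boolean functions in \cite{dg}, vanishes on additive functions.

\begin{lemma}\label{stab}
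For every measurable $F:\mathcal X^n\to\mathbb R$,
\[
d(F):=\inf_{f_1,\dots,f_n}\Big\|F-\sum_jf_j(X_j)\Big\|_0\le C\|\Box F\|_0 .
\]
\end{lemma}

\begin{proof}
Both sides are continuous under convergence in probability, and $F$ is a limit in probability of functions measurable for products of finite $\sigma$-fields. So we may assume that $\mathcal X$ is finite and that each point has positive mass.

The infimum is then attained. Indeed, the residuals $F-\sum f_j$ form an affine space of finite dimension. Take a minimizing sequence whose coordinates all converge in $[-\infty,\infty]$. The projection of the space onto the coordinates with finite limits is closed, so some residual takes these limits as values. It is a minimizer because $\varrho\le1=\varrho(\pm\infty)$.

Let $R$ be a minimizer. Put $d=\|R\|_0$, $\varepsilon=\|\Box F\|_0=\|\Box R\|_0$ and $\zeta=\varepsilon+d^2$. We may add to $R$ any function of one coordinate, so for all $j$, $x$ and $v$,
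\begin{equation}\label{opt}
\E\big[e^{-(R-v)^2}\mid X_j=x\big]\le\E\big[e^{-R^2}\mid X_j=x\big].
\end{equation}
We first prove that $d\le C\zeta$.

\medskip\noindent\emph{Smooth functions of $R$.}
For a function $f$ on $\mathcal X^n$ with values in a Hilbert space, let $N(f)$ be the $L^2$ norm of the part of order at least two in its Hoeffding decomposition $\sum_Wf_W$. Given $A$, the mean of $|\Box f|^2$ is $4\sum\|f_W\|_2^2$, summed over the sets $W$ that meet both $A$ and its complement. A set with at least two elements does so with probability at least $1/2$. Hence $N(f)\le\|\Box f\|_2$.

Let $\tau$ map $\mathbb R$ into a Hilbert space, with $\tau,\tau',\tau''$ bounded. Put $\xi=R_{10}-R_{00}$ and $\omega=R_{01}-R_{00}$. Since $R_{11}=R_{00}+\xi+\omega+\Box R$,
\[
|\Box\tau(R)|\le C_\tau\big(\varrho(\Box R)^{1/2}+\varrho(\xi)^{1/2}\varrho(\omega)^{1/2}\big).
\]
Put $\xi'=R_{12}-R_{02}$ and $\omega'=R_{21}-R_{20}$. Given $A$, they are independent, and each has $\|\cdot\|_0\le2d$. Both $\xi'-\xi$ and $\omega'-\omega$ have the law of $\Box R$. Since $\varrho^{1/2}$ is subadditive and at most one,
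\[
\|\varrho(\xi)^{1/2}\varrho(\omega)^{1/2}\|_2\le4d^2+2\varepsilon .
\]
Therefore
\begin{equation}\label{smooth}
N(\tau(R))\le C_\tau\zeta .
\end{equation}

\medskip\noindent\emph{Moderate values of $R$.}
Differentiating \eqref{opt} at $v=0$ gives $\E[Re^{-R^2}\mid X_j]=0$ for all $j$. So $\|Re^{-R^2}\|_2=N(Re^{-R^2})\le C\zeta$, and
\begin{equation}\label{mod}
\E\big[R^21_{\{|R|\le3\}}\big]\le C\zeta^2 .
\end{equation}

\medskip\noindent\emph{Large values of $R$.}
Let $\mu=\PP(|R|>2)$. If $\mu>0.04$, then $d^2>0.03$ and $d\le C\zeta$ is trivial. Assume $\mu\le0.04$, and put $h=\mathbf e(R)1_{\{|R|>2\}}$.

Let $\tau$ be $\mathbf e$ multiplied by a smooth cutoff with values in $[0,1]$, equal to $0$ on $[-2,2]$ and to $1$ outside $[-3,3]$. By \eqref{mod}, $\|h-\tau(R)\|_2\le C\zeta$. So \eqref{smooth} gives $N(h)\le C\zeta$.

We now bound $N(h)$ from below. With $p=\PP(|R|>2\mid X_j)$, inequality \eqref{opt} gives
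\[
|\E[h\mid X_j]|^2\le p\,\sup_v\E\big[e^{-(R-v)^2}\mid X_j\big]\le p(1-p+e^{-4})\le0.51^2 .
\]
The vectors $u_j=\E[h\mid X_j]-\E h$ are thus independent, centred and of norm at most $0.55$. Let $V=\sum_ju_j$. This is an orthogonal projection of $h$, so $\E|V|^2\le\mu$, and
\[
\E|V|^4\le\sum_j\E|u_j|^4+3(\E|V|^2)^2\le(0.55^2+3\mu)\mu\le\mu/2 .
\]
By H\"older's inequality,
\[
\E|V|^2=\E\langle h,V\rangle\le\mu^{3/4}(\mu/2)^{1/4}\le0.85\mu .
\]
Hence $N(h)^2=\mu-|\E h|^2-\E|V|^2\ge\mu/10$, and so $\mu\le C\zeta^2$. With \eqref{mod}, this proves
\begin{equation}\label{boot}
d(F)\le C_0\big(\|\Box F\|_0+d(F)^2\big)
\end{equation}
for an absolute constant $C_0\ge1$.

\medskip\noindent\emph{Removing the square.}
If $\varepsilon>1/(8C_0^2)$, the lemma holds because $d(F)\le1$. Otherwise put $d_i=d(2^{-i}F)$ for $i\ge0$. Then $d_i\to0$, $d_{i-1}\le2d_i$ and $\|\Box(2^{-i}F)\|_0\le\varepsilon$. If $d_i\le1/(2C_0)$, then \eqref{boot} gives $d_i\le2C_0\varepsilon$, and hence $d_{i-1}\le4C_0\varepsilon\le1/(2C_0)$. Descending induction yields $d(F)\le2C_0\varepsilon$.
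\end{proof}

\section{Conclusion}\label{s7}

In a homogeneous population, the usual Sen, Kakwani and Shorrocks statistics have a gap $O_P(1/n)$. For two equal subgroups and a segment of continuous laws satisfying (HL), no $\sqrt n$-consistent statistic does better outside a countable set. Doing better almost everywhere costs slightly more than a factor $(\log n)^{3/2}$ in accuracy, and at that price the gap can be removed altogether with probability tending to one. This supports the approach of \cite{hl}, which keeps the usual statistics and reports their gap. The statistic of Theorem \ref{up} serves to locate the frontier and is not proposed for practical use. We have not proved the lower bound for a multinomial scheme with prescribed unequal probabilities.

\section{Appendix}\label{s8}

We prove Proposition \ref{plug}. Let $G_n$ be the empirical distribution function of the sample, and $G_{i,n_i}$ that of subgroup $i$. For Shorrocks, $J_n=J(G_n)$. For Kakwani, the coefficient of $(Z-Y_{j,n})/Z$ is
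\[
\frac1n\Big[(k+1)\Big(\frac{Q-j+1}Q\Big)^k+O(1/Q)\Big]
\]
both in $J_n$ and in $J(G_n)$, uniformly in $j\le Q$. So $|J_n-J(G_n)|\le C/n$, and it suffices to treat $J(G_n)$.

The function $\Phi$ has bounded first and second derivatives on the convex set $\{0\le u\le x\le1,\ x\ge G(Z)/2\}$. With probability tending to one, this set contains all the empirical arguments of $\Phi$. The first claim follows from $\|G_n-G\|_\infty=O_P(n^{-1/2})$.

For the second, expand $J(G_{i,n_i})$ around $G_n$. The linear terms cancel in the gap, because $G_n=\sum_i(n_i/n)G_{i,n_i}$. What remains is at most
\[
C\sum_{i=1}^K\frac{n_i}n\|G_{i,n_i}-G_n\|_\infty^2=O_P(1/n).
\]
The multinomial scheme follows by conditioning on the labels. \qed

\end{document}
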